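# Domain Generalization via Learned Transformations: Near-Optimal Bounds on the Target Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for domain generalization (DG) fit a feature transformation $\mathbf W=\mathbf\Phi^T\mathbf B$ on $m$ source domains and apply it to an unseen one. Hu, Zhang, Chen and Chan (2019) bound the resulting excess risk and generalization error through $\operatorname{tr}(\mathbf B^T\mathbf{KB})$, with proofs that treat $\mathbf W$ as fixed. Under the same assumptions, we prove bounds that hold for all transformations simultaneously. For $q$ output dimensions, the mean excess risk on an unseen domain differs from its average on the source domains by at most a multiple of
$$\sqrt{\operatorname{tr}(\mathbf B^T\mathbf{KB})}\,\min\{\sqrt{q/m},\,m^{-1/3}\},$$
plus confidence and within-domain sampling terms. The exponent $1/3$ is optimal, already for the hinge loss and a Gaussian kernel. More generally, we determine the rate for every spectrum of $\mathbf B^T\mathbf{KB}$, up to a factor $\min(q,m)^{\varepsilon}$. For the generalization error averaged over domains, we replace the trace by the largest eigenvalue and remove a factor $\sqrt{\log m}$.

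## 1 INTRODUCTION

A classifier is often deployed under conditions that differ from those of its training data. Domain generalization (DG; Blanchard et al., 2011) models this by drawing the domains themselves at random. The learner receives labeled samples from $m$ source domains and is evaluated on a new target domain.

Many kernel methods first search for a transformation $\mathbf W$ under which the source domains look alike, and then train a predictor on the transformed features. Examples are DICA (Muandet et al., 2013) and Multidomain Discriminant Analysis (MDA; Hu et al., 2019). The same domains are used to choose $\mathbf W$ and to observe that they agree, so the agreement may be the result of overfitting.

Hu et al. (2019) state two guarantees in terms of $T=\operatorname{tr}(\mathbf B^T\mathbf{KB})$. Their Theorem 2 bounds the excess risk on the target domain at the rate $\sqrt{T/n}$, where $n$ is the total sample size. Their Theorem 3 bounds the generalization error, averaged over targets, at the rate $\sqrt T(m^{-1/2}+\sqrt{\log m/\bar n})$, where $\bar n$ is the sample size per domain. Neither proof allows $\mathbf W$ to depend on the data. The first also treats the pooled sample as if it came from the target, and its conclusion fails when domains differ (Section 4).

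The closest tool we know for a learned transformation comes from learning-to-learn (Maurer et al., 2016; Maurer, 2016). Applied to the excess risk, it gives a term of order $\sqrt{qT/m}$, which grows with the output dimension $q$.

In this paper, we first bound the excess risk on the target domain uniformly over $\mathbf W$. The leading term is at most a multiple of $\sqrt T\min\{\sqrt{q/m},m^{-1/3}\}$. For an orthonormal transformation, order $q$ source domains then suffice for a fixed accuracy, where the earlier argument needs order $q^2$. Second, we strengthen the generalization error bound of Hu et al. and extend it to individual targets. Third, we prove a nearly matching lower bound for every spectrum. It shows that the rate $\sqrt{T/m}$ is unattainable for the excess risk, however the source data are used in the bound.

Section 2 collects background and Section 3 defines the quantities of interest. Section 4 states the results and Section 5 concludes. The appendices contain the proofs and a discussion of related work.

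## 2 PRELIMINARY ON KERNELS AND RADEMACHER AVERAGES

Let $k_x$ and $k'_x$ be kernels on $\mathcal X$, and let $\phi:\mathcal X\to\mathcal H$ be the feature map of $k_x$. For a distribution $P$ on $\mathcal X\times\mathcal Y$, let $\mu_P=\mathbb E_Pk'_x(X,\cdot)$ be the mean embedding of its marginal. Let $k_\gamma$ be a kernel on the RKHS of $k'_x$, and put $\psi(P)=k_\gamma(\mu_P,\cdot)\in\mathcal H_{k_\gamma}$.

Hilbert spaces are separable, and we make the usual convention that suprema are measurable. The letter $C$ denotes universal constants, and the variables $\epsilon$ are independent uniform signs. Besides symmetrization, scalar contraction and McDiarmid's inequality, we use the following result.

**Vector contraction** (Maurer, 2016, Theorem 3). *Let $\Theta$ be countable. Suppose $\chi_s:\Theta\to\mathbb R$ and $v_s:\Theta\to\ell_2$ satisfy $\chi_s(\theta)-\chi_s(\theta')\le\|v_s(\theta)-v_s(\theta')\|$ for all $\theta,\theta'$ and $s\le m$. Then*
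$$\mathbb E\sup_\theta\sum_s\epsilon_s\chi_s(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{s,a}\epsilon_{sa}v_s(\theta)_a.\tag{1}$$

## 3 RISK OF A LEARNED TRANSFORMATION

### 3.1 PROBLEM DEFINITION

**Assumption 1 (Sampling).** The sources $P^1,\dots,P^m$ and the target $P^t$ are independent draws from a law $\mathscr P$. From each $P^s$ we observe $n^s$ independent examples, with empirical distribution $\hat P^s$.

Write $\mathcal D$ for the observed data. The sizes $n^s$ are deterministic and may differ, and we define $\bar n$ by $\bar n^{-1/2}=\frac1m\sum_s(n^s)^{-1/2}$.

A transformation is a linear map $\mathbf W:\mathbb R^q\to\mathcal H$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>q$. In MDA, $\mathbf W=\mathbf\Phi^T\mathbf B$, where $\mathbf\Phi$ collects the training features and $\mathbf K=\mathbf\Phi\mathbf\Phi^T$. The $\sigma_j^2$ are then the eigenvalues of $\mathbf B^T\mathbf{KB}$.

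As in the proofs of Hu et al. (2019), the decision functions are
$$g_{f,\mathbf W}(P,x)=\langle f,\ \psi(P)\otimes\mathbf W^T\phi(x)\rangle,\qquad f\in\mathcal H_{k_\gamma}\otimes\mathbb R^q.$$
Throughout, $f$ ranges over the unit ball. The choice $k_\gamma\equiv1$ gives predictors that ignore the marginal.

### 3.2 RISK MEASURES

The risk on a domain $P$ is $\mathcal E_P(f,\mathbf W)=\mathbb E_P\,\ell(g_{f,\mathbf W}(P,X),Y)$. The average risk is $\mathcal E=\mathbb E_{P^t}\mathcal E_{P^t}$ and the training risk is $\hat{\mathcal E}=\frac1m\sum_s\mathcal E_{\hat P^s}$.

**Definition 1 (Excess risk).** The excess risk on $P$, its mean over targets, and its empirical average over sources are
$$\mathcal R_P(f,\mathbf W)=\mathcal E_P(f,\mathbf W)-\inf_{f'}\mathcal E_P(f',\mathbf W),\qquad \mathcal R=\mathbb E_{P^t}\mathcal R_{P^t},\qquad\hat{\mathcal R}=\frac1m\sum_s\mathcal R_{\hat P^s}.$$

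Thus $\mathcal R_{P^t}$ compares $f$ with the best predictor for the target itself.

**Definition 2 (Risk discrepancy).** The population and empirical discrepancies are
$$\mathcal G(\mathbf W)=\mathbb E_{P^t}\sup_f|\mathcal E_{P^t}-\mathcal E|(f,\mathbf W),\qquad\hat{\mathcal G}(\mathbf W)=\frac1m\sum_s\sup_f|\mathcal E_{\hat P^s}-\hat{\mathcal E}|(f,\mathbf W).$$

These measure how far $\mathbf W$ is from making the domains interchangeable.

### 3.3 SPECTRAL COMPLEXITY

**Definition 3 (Spectral complexity).** With $j_0=\lfloor m^{1/3}\rfloor$, let
$$\rho_m(\mathbf W)=\frac1{\sqrt m}\sum_{j\le j_0}\sigma_j+\Big(\frac1m\sum_{j_0<j\le m}\sigma_j^4\Big)^{1/4}.$$

If $\mathbf B^T\mathbf{KB}=\mathbf I_q$, then $\rho_m$ has order $\min\{q/\sqrt m,(q/m)^{1/4},1\}$. Its relation to the trace is as follows.

**Proposition 1.** *Let $T=\sum_j\sigma_j^2$. Then*
$$\rho_m(\mathbf W)\le2\sqrt T\min\{\sqrt{q/m},\,m^{-1/3}\}.$$
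*For all $T,q,m$, some spectrum attains this bound within a factor $2\sqrt2$.*

*Proof.* By Cauchy–Schwarz, the first term of $\rho_m$ is at most $\sqrt{T\min(q,j_0)/m}$. The second vanishes unless $q>m^{1/3}$. For $j>j_0$ we have $\sigma_j^2\le Tm^{-1/3}$, so the second term is at most $(T^2m^{-4/3})^{1/4}$. For the last claim, take $\min(q,j_0)$ equal nonzero singular values and use $j_0\ge m^{1/3}/2$. ∎

## 4 LEARNING THEORY ANALYSIS

We keep the conditions of Hu et al. (2019) on the kernels and the loss.

**Assumption 2.** We have $k_x\le U_{k_x}^2$, $k'_x\le U_{k'_x}^2$ and $k_\gamma\le U_{k_\gamma}^2$.

**Assumption 3.** The feature map of $k_\gamma$ is $L_{k_\gamma}$-Lipschitz.

**Assumption 4.** Each $\ell(\cdot,y)$ is $L_\ell$-Lipschitz with values in $[0,U_\ell]$.

Put $c_1=L_\ell U_{k_x}U_{k_\gamma}$, $c_2=L_\ell U_{k_x}L_{k_\gamma}U_{k'_x}$, and
$$\Xi_\delta(\mathbf W)=c_1\rho_m(\mathbf W)+\frac{(c_1+c_2)\sigma_1+U_\ell}{\sqrt{\bar n}}+U_\ell\sqrt{\frac{\log(2/\delta)}m}.$$

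An excess risk bound must contain a term that reflects disagreement among domains. To see this, take $k_\gamma\equiv1$, the hinge loss clipped at $2$, and one input with $\mathbf W^T\phi(x)=1$. Let two equally likely domains give it opposite labels. The excess risks of $f\in[-1,1]$ are $1-f$ and $1+f$, so $\mathcal R=1$ at every sample size. Hence Theorem 2 of Hu et al. cannot hold for this excess risk without a further term. We use the observable term $\hat{\mathcal R}$.

**Theorem 1 (Excess risk).** *Under Assumptions 1–4, with probability at least $1-\delta$, simultaneously for all $q$, $\mathbf W$ and $f$,*
$$|\mathcal R(f,\mathbf W)-\hat{\mathcal R}(f,\mathbf W)|\le C\,\Xi_\delta(\mathbf W).$$

The proof is in Appendices A and B. Both $\mathbf W$ and $f$ may be fitted on $\mathcal D$ by any method, and Proposition 1 gives the rate stated in the abstract. By Markov's inequality, the excess risk is at most $(\hat{\mathcal R}+C\Xi_\delta)/\alpha$ on all but a fraction $\alpha$ of targets.

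We next turn to the difference between training and test risk.

**Theorem 2 (Generalization error).** *Under Assumptions 1–4, with probability at least $1-\delta$, simultaneously for all $q$ and $\mathbf W$,*
$$\sup_f|\hat{\mathcal E}-\mathcal E|(f,\mathbf W)\le\sigma_1\Big(\frac{Cc_1}{\sqrt m}+\frac{c_2}{\sqrt{\bar n}}\Big)+CU_\ell\sqrt{\frac{\log(2/\delta)}m},\tag{2}$$
$$|\mathcal G(\mathbf W)-\hat{\mathcal G}(\mathbf W)|\le C\,\Xi_\delta(\mathbf W),\tag{3}$$
$$\mathbb E_{P^t}\sup_f|\hat{\mathcal E}-\mathcal E_{P^t}|(f,\mathbf W)\le\hat{\mathcal G}(\mathbf W)+C\,\Xi_\delta(\mathbf W).\tag{4}$$

The proof is also in Appendices A and B. Up to a universal constant, (2) implies Theorem 3 of Hu et al. It replaces the trace by the largest eigenvalue, removes $\sqrt{\log m}$, and permits learned transformations and unequal sample sizes. Twice its right side also bounds the excess risk of empirical risk minimization relative to the minimizer of the average risk. Inequality (2) is the easy part and follows the method of Blanchard et al. (2021). The work lies in Theorem 1, (3) and (4), where the predictor is optimized separately on each domain.

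The empirical terms can be related to the objective of MDA. If $\hat f$ minimizes $\hat{\mathcal E}(\cdot,\mathbf W)$, then $\hat{\mathcal R}(\hat f,\mathbf W)\le2\hat{\mathcal G}(\mathbf W)$. If $k_\gamma\equiv1$ and the sample sizes are equal, replacing each feature by its class mean and applying Cauchy–Schwarz gives
$$\hat{\mathcal G}(\mathbf W)\le2L_\ell\sqrt{\operatorname{tr}(\mathbf B^T\mathbf{QB})}+\frac{U_\ell}m\sum_s\mathrm{TV}(\hat\pi^s,\hat\pi).$$
Here $\mathbf Q$ is the within-class scatter matrix of MDA, and $\hat\pi^s$ and $\hat\pi$ are the class proportions in source $s$ and in the pooled sample.

Our last theorem shows that $\rho_m$ is essentially the right complexity. Fix $\bar\sigma_1\ge\dots\ge\bar\sigma_q\ge0$ with $\bar\sigma_1>0$. Let $\mathcal W$ be the set of transformations with $\sigma_j\le\bar\sigma_j$ for all $j$, and let $\bar\rho_m$ be the spectral complexity of $(\bar\sigma_j)$.

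**Theorem 3 (Lower bound).** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $m$, $q$ and $(\bar\sigma_j)$, there exist a dimension $d$, a margin $\eta\in(0,\bar\sigma_1]$, a predictor $f_0$ and a number*
$$\Delta\ge c_\varepsilon\min(q,m)^{-\varepsilon}\,\bar\rho_m$$
*with the following properties. Take $k_x(x,x')=e^{-\|x-x'\|^2/2}$ on $\mathbb R^d$, $k_\gamma\equiv1$, $\mathcal Y=\{\pm1\}$ and $\ell(a,y)=\min\{(\eta-ya)_+,2\bar\sigma_1\}$. Let the sample sizes be arbitrary.*

1. *For some $\mathscr P$, with probability at least $1/3$ there is $\mathbf W\in\mathcal W$ such that*
$$\mathcal R_{P^s}(f_0,\mathbf W)=0\ \text{ for all }s\le m,\qquad\Pr_{P^t}\big(\mathcal R_{P^t}(f_0,\mathbf W)=\Delta\big)\ge\tfrac14.$$
2. *For every estimator $S(\mathcal D,\mathbf W)$, some $\mathscr P$ satisfies*
$$\mathbb E\sup_{\mathbf W\in\mathcal W}|S(\mathcal D,\mathbf W)-\mathcal R(f_0,\mathbf W)|\ge\Delta/20.$$

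*Part 2 also holds with $\mathcal G(\mathbf W)$ in place of $\mathcal R(f_0,\mathbf W)$, for a $1$-Lipschitz loss on four labels bounded by $4\bar\sigma_1$.*

The proof is in Appendix C. The clipping is never active on $\mathcal W$, so the loss is convex on the range of the predictions.

Part 1 says that a predictor can be exactly optimal on every source domain and still lose almost $\bar\rho_m$ on the target. Part 2 says that no other empirical term gives a much smaller uniform error. By Proposition 1, no version of Theorem 1 can have leading term $\sqrt T\,m^{-a}$ with $a>1/3$. The factor $\sqrt q$ is also necessary, up to $q^\varepsilon$, when $q\le m^{1/3}$.

The lower bound concerns guarantees that cover every way of fitting $\mathbf W$. A single transformation can still be validated at the usual square-root rate on domains withheld from its training.

## 5 CONCLUSION

We bounded the excess risk and generalization error of kernel DG methods uniformly over the learned transformation. The error of the average risk is controlled by the largest singular value. Guarantees on individual targets are governed by $\rho_m$, whose worst case under a trace constraint has order $m^{-1/3}$. A factor $\min(q,m)^\varepsilon$ remains between our upper and lower bounds, and we do not claim that the terms in $\bar n$ are optimal.

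# Appendix

## A Two Lemmas

The first lemma controls the optimal value of a separate problem on each domain.

**Lemma 1.** *Assume $\|\psi\|,\|\phi\|\le1$. For $s\le m$, let $\nu_s$ be a probability law of triples $(P,X,Y)$, and let $F_s:L^2(\nu_s)\to\mathbb R$ be $1$-Lipschitz. Put $\chi_s(\mathbf W)=\sup_fF_s(g_{f,\mathbf W})$. Then for every $r>0$,*
$$\mathbb E\sup_{q,\ \rho_m(\mathbf W)\le r}\frac1m\sum_s\epsilon_s\chi_s(\mathbf W)\le8r.$$

*Proof.* **Splitting the spectrum.** The set $\{g_{f,\mathbf W}\}_f$ is unchanged by appending zero columns to $\mathbf W$ or multiplying it on the right by an orthogonal matrix. We may therefore assume that $q\ge m$ and that the columns $w_j$ are orthogonal with norms $\sigma_j$.

Setting the columns $j>m$ to zero changes each $g_{f,\mathbf W}$ by at most $\sigma_{m+1}$. Moreover $\sigma_{m+1}\le2r$. This is clear for $m=1$, and follows from $m-j_0\ge m/2$ otherwise. Write the remaining columns as $(\mathbf W_1,\mathbf W_2)$, where $\mathbf W_1$ holds the first $j_0$, and put $\mathbf M=\mathbf W_2\mathbf W_2^T$. Then
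$$\sum_{j\le j_0}\sigma_j\le r\sqrt m,\qquad\|\mathbf M\|_{HS}\le r^2\sqrt m.\tag{5}$$

**Smoothing.** Define
$$E_s=\{g_{f,(\mathbf W_1,\mathbf W_2)}+rv:\ \|f\|^2+\|v\|_{L^2(\nu_s)}^2\le1\},\qquad\tilde\chi_s=\sup_{E_s}F_s.$$
Then $|\tilde\chi_s-\chi_s|\le3r$. The set $E_s$ is a bounded linear image of a Hilbert ball, so it is closed, bounded and convex.

For a unit vector $u\in L^2(\nu_s)$, put $b_u=\mathbb E_{\nu_s}[u\,\psi(P)\otimes\phi(X)]$. The support function of $E_s$ at $u$ is
$$\Big(\|(\mathbf I\otimes\mathbf W_1^T)b_u\|^2+\langle b_u,(\mathbf I\otimes\mathbf M)b_u\rangle+r^2\Big)^{1/2}.$$
In particular, $E_s$ depends only on $(\mathbf W_1,\mathbf M)$.

Let $\Sigma_s=\mathbb E_{\nu_s}[\phi(X)\phi(X)^T]$, whose trace is at most one. Consider two pairs $(\mathbf W_1,\mathbf M)$ with difference $(\mathbf D_1,\mathbf D_2)$. Cauchy–Schwarz under $\nu_s$ and under $\nu_s\otimes\nu_s$ gives
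$$\|(\mathbf I\otimes\mathbf D_1^T)b_u\|\le\|\Sigma_s^{1/2}\mathbf D_1\|_{HS},\qquad|\langle b_u,(\mathbf I\otimes\mathbf D_2)b_u\rangle|\le\|\Sigma_s^{1/2}\mathbf D_2\Sigma_s^{1/2}\|_{HS}.$$
The function $\sqrt{a^2+b+r^2}$ is $1$-Lipschitz in $a$ and $(2r)^{-1}$-Lipschitz in $b\ge0$. The Hausdorff distance between closed bounded convex sets is the uniform distance between their support functions on the unit sphere. Since $F_s$ is $1$-Lipschitz, the two values of $\tilde\chi_s$ differ by at most
$$\|\Sigma_s^{1/2}\mathbf D_1\|_{HS}+\frac1{2r}\|\Sigma_s^{1/2}\mathbf D_2\Sigma_s^{1/2}\|_{HS}.\tag{6}$$

**Contraction.** Let $(\lambda_{sa},e_{sa})_a$ be the eigenpairs of $\Sigma_s$, and set
$$\zeta_j=\sum_{s,a}\epsilon_{saj}\sqrt{\lambda_{sa}}\,e_{sa},\qquad\mathbf Z=\sum_{s,a,b}\epsilon'_{sab}\sqrt{\lambda_{sa}\lambda_{sb}}\,e_{sa}e_{sb}^T.$$
Both $\mathbb E\|\zeta_j\|^2$ and $\mathbb E\|\mathbf Z\|_{HS}^2$ are at most $m$. The sum in (6) is at most $\sqrt2$ times the Euclidean norm of its two terms. Applying (1) on a countable dense set of pairs yields
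$$\mathbb E\sup\sum_s\epsilon_s\tilde\chi_s\le2\,\mathbb E\sup\Big(\sum_{j\le j_0}\sigma_j\|\zeta_j\|+\frac{\|\mathbf M\|_{HS}\|\mathbf Z\|_{HS}}{2r}\Big).\tag{7}$$
As the $\sigma_j$ are nonincreasing, summation by parts gives
$$\sum_{j\le j_0}\sigma_j\|\zeta_j\|\le\Big(\sum_{j\le j_0}\sigma_j\Big)\max_{l\le j_0}\frac1l\sum_{j\le l}\|\zeta_j\|.$$
The $\|\zeta_j\|$ are i.i.d., so their running averages form a reverse martingale. By Doob's $L^2$ inequality, the maximum has mean at most $2\sqrt m$. By (5), the right side of (7) is at most $2(2rm+rm/2)=5rm$. Dividing by $m$ and adding the approximation error $3r$ completes the proof. ∎

The second lemma is a standard union bound over complexity levels.

**Lemma 2.** *Let $Z_1,\dots,Z_m$ be independent, let each $\chi_\theta$ take values in $[0,U]$, and let $p(\theta)\ge0$. Suppose that $\mathbb E\sup_{p(\theta)\le r}\frac1m\sum_s\epsilon_s\chi_\theta(Z_s)\le r$ for all $r>0$. Then with probability at least $1-\delta$, for all $\theta$,*
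$$\Big|\frac1m\sum_s\big(\chi_\theta(Z_s)-\mathbb E\chi_\theta(Z_s)\big)\Big|\le C\Big(p(\theta)+U\sqrt{\frac{\log(2/\delta)}m}\Big).$$

*Proof.* For $l\ge1$ let $r_l=U\sqrt{l/m}$. By symmetrization and McDiarmid's inequality, outside an event of probability $2^{-l}\delta$, the left side is at most
$$2r_l+U\sqrt{\log(2^{l+1}/\delta)/(2m)}$$
whenever $p(\theta)\le r_l$. Take a union bound over $l$. For each $\theta$, the least admissible $l$ is at most $1+mp(\theta)^2/U^2$. ∎

## B Proof of Theorems 1 and 2

**Sampling within a domain.** Fix $P$ and $\mathbf W$, and let $\hat P$ be formed from $n$ examples. We have $\mathbb E\|\mu_{\hat P}-\mu_P\|\le U_{k'_x}/\sqrt n$. Replacing $\psi(\hat P)$ by $\psi(P)$ therefore changes $\mathcal E_{\hat P}$, uniformly in $f$, by a quantity of mean at most $c_2\sigma_1/\sqrt n$. After this replacement the empirical risk is unbiased, so
$$|\mathbb E\,\mathcal E_{\hat P}-\mathcal E_P|\le c_2\sigma_1/\sqrt n.\tag{8}$$
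Next write the loss as $\ell(0,y)$ plus a Lipschitz function vanishing at zero. A variance bound for the first part, and symmetrization and contraction for the second, give
$$\mathbb E\sup_f|\mathcal E_{\hat P}-\mathcal E_P|\le\frac{(4c_1+c_2)\sigma_1+U_\ell}{\sqrt n}.\tag{9}$$

We now apply Lemma 2 three times, with $Z_s=\hat P^s$, $U=U_\ell$ and confidence parameter $\delta/3$.

**Bound on the average risk.** Take $\chi_{f,\mathbf W}(Z)=\mathcal E_Z(f,\mathbf W)$. Note that
$$g_{f,\mathbf W}=\langle(\mathbf I\otimes\mathbf W)f,\psi\otimes\phi\rangle,\qquad\|(\mathbf I\otimes\mathbf W)f\|\le\sigma_1.$$
By Jensen's inequality, the Rademacher average can only increase if the expectation over each $\hat P^s$ is replaced by one draw $(X_s,Y_s)$ from it. By scalar contraction, its value over $\{\sigma_1\le r\}$ is then at most
$$\frac{L_\ell r}m\,\mathbb E\Big\|\sum_s\epsilon_s\psi(\hat P^s)\otimes\phi(X_s)\Big\|\le\frac{c_1r}{\sqrt m}.$$
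Lemma 2 with $p=c_1\sigma_1/\sqrt m$, together with (8), proves (2).

**Bound on the excess risk.** Take $\chi_{\mathbf W}(Z)=\inf_f\mathcal E_Z(f,\mathbf W)$. Given the data, let $\nu_s$ be the law of $(\hat P^s,X,Y)$ with $(X,Y)\sim\hat P^s$. The functional $F_s(g)=-\mathbb E_{\nu_s}\ell(g,Y)$ is $L_\ell$-Lipschitz on $L^2(\nu_s)$, and $\chi_{\mathbf W}(Z_s)=-\sup_fF_s(g_{f,\mathbf W})$.

After rescaling, Lemma 1 verifies the hypothesis of Lemma 2 with $p=8c_1\rho_m$. Combined with (9), this gives
$$\Big|\frac1m\sum_s\inf_f\mathcal E_{\hat P^s}-\mathbb E_{P^t}\inf_f\mathcal E_{P^t}\Big|\le C\,\Xi_\delta(\mathbf W).$$
Adding (2) and using $\sigma_1/\sqrt m\le\rho_m$ proves Theorem 1.

**Bound on the discrepancy.** Take $\chi_{\mathbf W}(Z)=\sup_f|\mathcal E_Z-\mathcal E|$. Let $\bar\nu$ be the law of $(P,X,Y)$ with $P\sim\mathscr P$ and $(X,Y)\sim P$. The functional
$$g\mapsto|\mathbb E_{\nu_s}\ell(g,Y)-\mathbb E_{\bar\nu}\ell(g,Y)|$$
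is $2L_\ell$-Lipschitz on $L^2((\nu_s+\bar\nu)/2)$. Hence Lemma 2 applies with $p=16c_1\rho_m$.

The mean of $\chi_{\mathbf W}(Z_s)$ differs from $\mathcal G(\mathbf W)$ by at most the right side of (9) with $n=n^s$. The empirical average of $\chi_{\mathbf W}$ differs from $\hat{\mathcal G}(\mathbf W)$ by at most the left side of (2). This proves (3). Inequality (4) follows from (2), (3) and the triangle inequality. ∎

## C Proof of Theorem 3

The transformation will store many codewords, each in one short vector. Every domain will be a hinge-loss problem whose optimal value reveals one bit of one codeword.

### C.1 Reduction to storing bits

Suppose we have $N\ge2m$, fixed domains $P_{e,b}$ for $e\le N$ and $b=\pm1$, a predictor $f_0$, a constant $E_0$, and a random pair $(\mathbf W,z)$ such that:

- **(P1)** The coordinates $z_1,\dots,z_N$ are independent uniform signs.
- **(P2)** We have $\Pr(\mathbf W\in\mathcal W)\ge0.99$.
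- **(P3)** On the event $\mathbf W\in\mathcal W$, for all $e$ and $b$,
$$\mathcal E_{P_{e,b}}(f_0,\mathbf W)=E_0,\qquad\mathcal R_{P_{e,b}}(f_0,\mathbf W)=\Delta\,\mathbf 1\{z_e\ne b\}.$$

Let $\mathscr P_z$ choose $e$ uniformly and return $P_{e,z_e}$. Draw $(\mathbf W,z)$, and then draw the source indices $e_1,\dots,e_m$ and the data from $\mathscr P_z$. Let $(\mathbf W',z')$ be a conditionally independent copy of $(\mathbf W,z)$ given $(e_s,z_{e_s})_{s\le m}$ and $\mathcal D$.

The vectors $z$ and $z'$ agree at all source indices. There are at least $N/2$ other indices, and at these they disagree independently with probability $1/2$. So with probability at least $0.48$, both transformations lie in $\mathcal W$ and $z,z'$ differ in at least $N/4$ places. On this event $\mathbf W'$ has the properties in part 1 under $\mathscr P_z$. Averaging over $z$ proves part 1.

For part 2, let $\mathrm{err}(z)$ be the supremum in the statement, with $\mathcal R$ computed under $\mathscr P_z$. On the same event, $\mathcal R(f_0,\mathbf W')$ is at least $\Delta/4$ under $\mathscr P_z$ and is zero under $\mathscr P_{z'}$. Hence $\mathrm{err}(z)+\mathrm{err}(z')\ge\Delta/4$. Since $(z,\mathcal D)$ and $(z',\mathcal D)$ have the same law,
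$$\mathbb E\,\mathrm{err}(z)\ge0.48\,\Delta/8\ge\Delta/20.$$

For the claim about $\mathcal G$, put $U=2\bar\sigma_1$. Give each sampled domain an independent fair sign, record that sign in its labels, and use the loss $U\pm(U-\ell)$. The average risk is now identically $U$. By (P3), the new discrepancy of each constructed $\mathbf W\in\mathcal W$ equals $U-E_0$ plus the original $\mathcal R(f_0,\mathbf W)$. The preceding argument applies unchanged.

### C.2 Choice of scale and the rank-one case

On the unit sphere of $\mathbb R^d$, the Gaussian feature map is isometric to $e^{-1/2}\bigoplus_{l\ge0}x^{\otimes l}/\sqrt{l!}$. Projecting onto the summand $l=1$ shows that every linear map $\mathbf V$ can be realized there as
$$\mathbf W^T\phi(x)=\mathbf Vx,\qquad\|\mathbf W\|\le\sqrt e\,\|\mathbf V\|,\qquad\operatorname{rank}\mathbf W\le\operatorname{rank}\mathbf V.\tag{10}$$
An input in the unit ball is moved to the sphere by adding one coordinate that $\mathbf V$ ignores.

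Put $\bar q=\min(q,m)$ and $D=\lceil2/\varepsilon\rceil$. Choose $j\le\bar q$ to maximize
$$\beta=\bar\sigma_j\min\{j/\sqrt m,(j/m)^{1/4}\}.$$
Then $\bar\sigma_l/\sqrt m\le\beta/l$ for $l\le j_0$, and $\bar\sigma_l^4/m\le\beta^4/l$ for $j_0<l\le m$. Consequently $\bar\rho_m\le2(1+\log\bar q)\beta$. It therefore suffices to obtain (P1)–(P3) with
$$\Delta\ge c_D\,\beta\,j^{-1/D}/\sqrt{\log(2j)},\tag{11}$$
where $c_D$ and $C_D$ denote positive constants depending only on $D$.

Suppose first that $j<4^{D+1}$. Take $N=2m$, orthonormal inputs $x_{e,b}$, and let $P_{e,b}$ be the point mass at $(x_{e,b},+1)$. Put $\eta=\bar\sigma_1/\sqrt{3N}$. For uniform $z$, (10) gives a rank-one $\mathbf W\in\mathcal W$ whose only nonzero output coordinate at $x_{e,b}$ is $\eta\mathbf 1\{z_e\ne b\}$. Then (P1)–(P3) hold with $f_0=0$ and $E_0=\Delta=\eta$, and (11) follows.

From now on $j\ge4^{D+1}$.

### C.3 The code

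Let $r=\min\{j,\sqrt{m/j}\}\ge1$, so that $\beta=\bar\sigma_j\sqrt{rj/m}$. Let $h\ge4$ be the largest power of two with $h^D\le\max\{4^D,r/4\}$, and put $\kappa=h^D$. Then
$$\kappa\le j/4,\qquad2^{-D-2}r\le\kappa\le4^Dr.\tag{12}$$

Draw a uniformly random polynomial over $\mathbb F_h$ in $D$ variables, of total degree at most $h-2$. Apply a fixed nontrivial additive character $\mathbb F_h\to\{\pm1\}$ to its values. This gives a random word $w\in\{\pm1\}^\kappa$, indexed by $\mathbb F_h^D$, with three properties.

- **(C1)** The product of $w$ along every affine line is $1$. Indeed, $\sum_{t\in\mathbb F_h}t^l=0$ for $0\le l\le h-2$.
- **(C2)** Any two distinct coordinates are independent uniform signs, because affine polynomials interpolate any two values.
- **(C3)** On a fixed set $I$ of size at least $\kappa/(2D)^D$, all coordinates are independent uniform signs. Take $I=H^D$ with $|H|=\lfloor(h-2)/D\rfloor+1\ge h/(2D)$. Every function on this grid has an interpolant of total degree at most $h-2$.

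There are $J=(\kappa-1)/(h-1)$ lines through each point, and they partition the remaining points. Note that $\kappa/h\le J\le\kappa/3$.

### C.4 A convex problem that reads one bit

Fix $i\in I$ and $b=\pm1$. We use variables $\theta\in\mathbb R$ and $t,u\in\mathbb R^\kappa$. For each line through $i$, list its other points as $i_1,\dots,i_{h-1}$. Assign to this line its own $h-2$ coordinates of $u$, written $u_1,\dots,u_{h-2}$, and set $u_0=\theta$ and $u_{h-1}=-b\theta$. This is possible because $J(h-2)\le\kappa$. Define
$$\Gamma_{i,b}=\sum_{\text{lines}}\ \sum_{l=1}^{h-1}\ \sum_{\alpha,\alpha'=\pm1}(\alpha u_{l-1}+\alpha't_{i_l}-\alpha\alpha'u_l-\theta)_++\sum_{\alpha=\pm1}(\alpha t_i-\theta)_+.$$
This is a sum of $4\kappa-2$ positive parts of linear forms, each with coefficient vector of $\ell_1$ norm at most $4$. It does not depend on $w$. Let
$$F=\Gamma_{i,b}+\big(2J+(\kappa-2J)\theta-\langle w,t\rangle\big)_+.$$

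**Lemma 3.** *We have $F(0)=2J$. If $w_i=b$, then $\min F=2J$. If $w_i=-b$, then $\min F=0$, attained at a point of squared norm at most $2\kappa+1$.*

*Proof.* On each line put $\pi_0=1$ and $\pi_l=w_{i_1}\cdots w_{i_l}$. By (C1), $\pi_{h-1}=w_i$.

Suppose $w_i=b$. In the triple sum keep only the terms with $(\alpha,\alpha')=(\pi_{l-1},w_{i_l})$, and use $a_+\ge a$. The $u$ terms on each line telescope to $\pi_0u_0-\pi_{h-1}u_{h-1}=2\theta$. In the last sum keep the term $\alpha=w_i$. This gives
$$\Gamma_{i,b}\ge\langle w,t\rangle-(\kappa-2J)\theta,$$
and hence $F\ge2J$.

Suppose $w_i=-b$. Take $\theta=1$, $t=w$, $u_l=\pi_l$, and set the unused coordinates to zero. This is consistent with the prescribed $u_0$ and $u_{h-1}$. Each form in the triple sum equals $-(1-\alpha\pi_{l-1})(1-\alpha'w_{i_l})\le0$. The other terms of $F$ vanish as well. ∎

### C.5 The domains and the transformation

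Let $A'=\lfloor j/(4\kappa)\rfloor\ge j/(8\kappa)$ and
$$A=\Big\lceil\max\Big\{\frac{2m}{A'|I|},\ 2\kappa^2\log(200j^2)\Big\}\Big\rceil.$$
By (12) and (C3),
$$A\le C_D\,(m/j)\log(2j).\tag{13}$$

Among the coordinates of a vector $\xi\in\mathbb R^j$, reserve two scalars $\tau,\theta$, one block $u\in\mathbb R^\kappa$, and $A'$ further blocks of length $\kappa$. These fit because $2+\kappa+A'\kappa\le j$.

Draw $AA'$ independent words $w^p$ and assign $A$ of them to each of the $A'$ blocks. View $w^p$ as a vector of $\mathbb R^j$ supported on its block. The indices of Section C.1 are the pairs $e=(p,i)$ with $i\in I$, and we set $z_e=w^p_i$. Then $N=AA'|I|\ge2m$, and (C3) gives (P1).

Define $\mathbf V:\mathbb R^j\oplus\mathbb R^{AA'}\to\mathbb R^j$ by
$$\mathbf V(a,v)=a-\kappa^{-1}\sum_pv_pw^p.$$
The matrix $\sum_pw^p(w^p)^T$ is block diagonal. Within a block, its diagonal entries equal $A$, and by (C2) each off-diagonal entry is a sum of $A$ independent uniform signs. By Hoeffding's inequality, all off-diagonal entries are at most $A/\kappa$ in absolute value, except with probability at most $2j^2e^{-A/(2\kappa^2)}\le0.01$. In that case the row sums give
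$$\|\mathbf V\|^2\le1+2A/\kappa^2\le3A/\kappa^2.$$
Use (10) to realize $\mathbf W^T\phi(x)=c\,\mathbf Vx$ with $c=\bar\sigma_j\kappa/(3\sqrt A)$, regarding $\mathbb R^j$ as a subspace of $\mathbb R^q$. On the event just described, $\mathbf W$ has rank at most $j$ and norm at most $\bar\sigma_j$. This proves (P2).

We now define the domain $P_{(p,i),b}$. In $\Gamma_{i,b}$, let $t$ be the block to which $p$ is assigned. Write $\mathbf e$ for standard basis vectors. The domain consists of the following examples $(x,y)$, with $x=\tilde x/5$ and probability proportional to the weight.

| $\tilde x$ | $y$ | weight |
|---|---|---|
| $(a-\mathbf e_\tau,\,0)$, for each coefficient vector $a$ in $\Gamma_{i,b}$ | $-1$ | $1$ |
| $\big((1-2J/\kappa)(\mathbf e_\theta-\mathbf e_\tau),\,\mathbf e_p\big)$ | $-1$ | $\kappa$ |
| $(\mathbf e_\tau,\,0)$ | $+1$ | $10\kappa$ |
| $(\mathbf e_\tau,\,0)$ | $-1$ | $5\kappa$ |

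All inputs lie in the unit ball, and the total weight is $20\kappa-2$. The domain does not depend on the random words.

### C.6 The excess risk

Write $f=\xi/\sqrt{3\kappa}$, so that the unit ball becomes $\|\xi\|^2\le3\kappa$. Choose
$$\eta=\frac c{5\sqrt{3\kappa}}=\frac{\bar\sigma_j}{15\sqrt3}\sqrt{\frac\kappa A}\le\bar\sigma_1.$$
The prediction at $x$ is $\eta\langle\xi,\mathbf V\tilde x\rangle$. For $\mathbf W\in\mathcal W$ its absolute value is at most $\bar\sigma_1$, so the loss is not clipped. The risk on $P_{(p,i),b}$ is therefore $\eta G(\xi)/(20\kappa-2)$, where
$$\begin{aligned}G(\xi)={}&\sum_a(1+\langle a,\xi\rangle-\tau)_++\big(\kappa+(\kappa-2J)(\theta-\tau)-\langle w^p,t\rangle\big)_+\\&+10\kappa(1-\tau)_++5\kappa(1+\tau)_+.\end{aligned}$$

The first line equals $F$ at $\tau=1$ and is $5\kappa$-Lipschitz in $\tau$. The second line is at least $10\kappa+5\kappa|\tau-1|$, with equality at $\tau=1$. Thus $G\ge F+10\kappa$, with equality at $\tau=1$.

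Take $f_0=\mathbf e_\tau/\sqrt{3\kappa}$. The minimizers in Lemma 3, completed by $\tau=1$, are feasible because $2\kappa+2\le3\kappa$. Hence (P3) holds with
$$E_0=\frac{\eta(2J+10\kappa)}{20\kappa-2},\qquad\Delta=\frac{2J\eta}{20\kappa-2}\ge\frac\eta{10h}.$$
Finally, $h\le j^{1/D}$, and (12) and (13) give $\eta\ge c_D\bar\sigma_j\sqrt{rj/m}/\sqrt{\log(2j)}$. This proves (11) and the theorem. ∎

**Remark.** Requiring $\mathbf W=\mathbf\Phi^T\mathbf B$ does not remove the obstruction. The construction uses finitely many inputs. Give all of them an arbitrarily small mass in every domain, which changes the excess risks arbitrarily little. For large samples, every input is then observed with probability close to one. Projecting $\mathbf W$ onto the span of the observed features preserves all predictions and increases no singular value.

## D Related Work

Blanchard et al. (2011) introduced the sampling model and the product kernel used here. Blanchard et al. (2021) treat whole samples as independent observations, which is the method behind (2), and Deshmukh et al. (2019) consider multi-class losses. These results concern the average risk. Muandet et al. (2013) and Hu et al. (2019) add a transformation and measure it by its Hilbert–Schmidt norm. The supremum in Definition 2 is a version of the labeled discrepancy of Mohri and Muñoz Medina (2012).

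Uniform convergence of the best risk attainable on each task is a central question in learning-to-learn (Baxter, 2000). Our treatment of the leading singular directions in Lemma 1 follows the comparison argument of Maurer et al. (2016) and Maurer (2016). Maurer (2009) compares Gram matrices in the analysis of regularized least squares. Lemma 1 smooths the set of attainable predictions so that a Gram comparison applies to every Lipschitz loss, and combines the two comparisons at the index $m^{1/3}$.

Storing many labels in one vector is an idea from the lower bounds of V. Feldman (2016) and Magen and Shamir (2023), where a specially designed Lipschitz function reads the labels. In our setting the reading must be done by minimizing the hinge risk of a linear predictor. For this we use the classical local decoding of Reed–Muller codes along lines (see Yekhanin, 2012). We also use the linear relaxation of parity checks of J. Feldman et al. (2005), with long checks split into chains as in Yang et al. (2008). To our knowledge, these tools have not previously been used to bound the number of domains from below.
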